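\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\one}{\mathbf{1}}
\newcommand{\KL}{D_{KL}}

\title{Accessibility of the Discrete Markov Bridge, One State at a Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Discrete Markov Bridge of Li, Wang, Zhu, Wu and Zheng learns its forward process within a family of triangular rate matrices with $n-1$ parameters. Its accessibility theorem justifies this choice by constructing a matrix $Q$ of the family with $p=qe^{Q}$ for given distributions $p$ and $q$. The original proof sorts likelihood ratios, establishes a chain of inequalities between partial sums, and diagonalizes the matrix. We replace these three steps with a one-paragraph induction: set aside a state that must gain mass, rescale the rest of the target, and repeat. The argument also handles zero entries. It works whenever the support of $p$ contains that of $q$, a condition that the original statement omits and that is necessary. Short constructions of an unrestricted rate matrix are already known, but in general their matrices lie outside the family that the model can learn.
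\end{abstract}

\section{Introduction}

A generative model that learns its own noising process needs a family of processes that is small enough to store and rich enough to reach the desired latent distribution. For data with $n$ possible values, the \textbf{Discrete Markov Bridge (DMB)} of Li et al.~\cite{dmb} uses rate matrices described by an ordering of the states and $n-1$ nonnegative numbers. The main theoretical result behind this design is the accessibility theorem \cite[Theorem~4.2]{dmb}. Its statement asks for a rate matrix $Q$ with $p=qe^Q$, and its proof finds $Q$ inside the DMB family. The consequence that Li et al.\ draw for \emph{Matrix}-learning needs this stronger form, so this is the form we prove.

The original proof determines all the rates at once in an eigenbasis. It must then show that they are nonnegative, which takes a particular ordering of the states and a separate induction on ratios of partial sums. We instead observe that a DMB matrix consists of a smaller DMB matrix and one absorbing state, which drains all other states at a common rate. Such a drain only multiplies the remaining vector by a scalar. The rates can therefore be chosen one at a time, and each has the right sign because the state being set aside needs to gain mass.

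This note makes two contributions.
\begin{itemize}
\item \textbf{A Simpler Proof (Section~\ref{sec:access}, Appendix~\ref{app:access}):} We prove accessibility within the DMB family by a single induction that uses no lemma of \cite{dmb}. It covers exactly the pairs $p,q$ for which the conclusion is true.
\item \textbf{Consequences of the Same Recursion (Sections~\ref{sec:conv} and~\ref{sec:practical}):} We recover the explicit rates of \cite{dmb} and their uniqueness for a fixed ordering. We also reprove the convergence theorem of \cite{dmb} by a standard argument, to which the recursion adds a rate.
\end{itemize}

\section{Preliminaries and Related Works}

\subsection{Continuous-Time Markov Chains}

Distributions on $\{1,\dots,n\}$ are row vectors, and $\one$ is the all-one column vector. The \emph{mass} of a nonnegative row vector $v$ is $|v|=v\one$. A \emph{rate matrix} $Q$ has nonnegative off-diagonal entries and satisfies $Q\one=0$. The associated chain carries $q$ to $qe^Q$ in unit time. Since $Q\one=0$, the exponential series gives $e^Q\one=\one$, so mass is conserved. None of these notions depends on how the states are labeled.

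\subsection{Related Works}
\label{sec:related}

\paragraph{Triangular Rate Matrices}
The closest work is \cite{dmb}. The matrix family, the accessibility theorem and the formula for the rates are all due to its authors. Splitting off an absorbing state in block form is standard in the theory of phase-type distributions \cite{neuts}. What we add is the induction based on this splitting. We know of no proof of accessibility within the DMB family other than the original one.

\paragraph{Replacer Dynamics}
For a distribution $r$, the equal-input matrix $\kappa(\one r-I)$ has exponential $e^{-\kappa}I+(1-e^{-\kappa})\one r$; see \cite[Eq.~(5)]{baake}. Cai, Govindarajan and Junge \cite[Proposition~2.1]{cai} use the quantum version of these dynamics, aimed slightly beyond the target, to reach any invertible state in finite time. In classical terms, one takes $r=p+\varepsilon(p-q)$ for small $\varepsilon>0$ and $\kappa=\ln(1+1/\varepsilon)$. This is the shortest argument we know when $Q$ is unrestricted.

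\paragraph{Time-Optimal Reachability}
Fern\'andez de Bobadilla et al.~\cite[Theorem~8]{reach} determine the least time needed to pass between two distributions under a bound on the exit rates. For positive distributions they attain it with a constant rate matrix, in which the states that must lose mass feed the others and the others are absorbing. Their formula for the time also exhibits the support obstruction discussed below. Neither their matrix nor the replacer matrix belongs to the DMB family once two states must gain mass (Section~\ref{sec:compare}).

\section{A Recursive Form of the Bridge Matrix}

For $a_1,\dots,a_{n-1}\ge0$, let $H=H(a_1,\dots,a_{n-1})$ be the $n\times n$ rate matrix
\[
H_{ij}=\begin{cases}
a_{j-1}, & i<j,\\
-(a_i+\dots+a_{n-1}), & i=j,\\
0, & i>j.
\end{cases}
\]
An empty sum is zero, so the last row vanishes, and $H=(0)$ when $n=1$. We call $Q$ a \emph{bridge matrix} if it has this form after a relabeling of the states. These are the matrices $AHA^{-1}$, with $A$ a permutation matrix, of \cite[Eq.~(3)]{dmb}.

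For $n\ge2$, put $a=a_{n-1}$ and $H'=H(a_1,\dots,a_{n-2})$. The definition then reads
\begin{equation}
\label{eq:block}
H=\begin{bmatrix} H'-aI & a\one\\ 0&0\end{bmatrix}.
\end{equation}
Write $v'$ for the row vector $v$ with its last entry deleted. By \eqref{eq:block}, $(vH)'=v'(H'-aI)$ for every $v$. Iterating this and summing the exponential series gives
\begin{equation}
\label{eq:drain}
(ve^{H})'=v'e^{H'-aI}=e^{-a}\,v'e^{H'}.
\end{equation}

\section{Theoretical Foundations}

\subsection{Accessibility of \emph{Matrix}-learning}
\label{sec:access}

We allow any common mass in the statement, which saves a normalization in the induction.

\begin{theorem}[Accessibility]
\label{thm:access}
Let $p,q\in\mathbb R^n$ be nonnegative vectors of equal mass, for instance two distributions, such that
\begin{equation}
\label{eq:support}
p_i>0\quad\text{whenever}\quad q_i>0.
\end{equation}
Then $p=qe^Q$ for some bridge matrix $Q$.
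\end{theorem}

The idea is to place last any state that must gain mass, and to choose $a$ so that it receives exactly what it lacks. By \eqref{eq:drain}, what remains is the same problem on $n-1$ states, with target $e^ap'$. The proof is in Appendix~\ref{app:access}.

Theorem~4.2 of \cite{dmb} is worded for arbitrary distributions, although its proof takes ratios and logarithms that presuppose positivity. Some hypothesis is needed, and \eqref{eq:support} is the weakest possible one, even if all rate matrices are allowed.

\begin{proposition}[Necessity of the Support Condition]
\label{prop:support}
If $q$ is a distribution, $Q$ is a rate matrix and $p=qe^Q$, then \eqref{eq:support} holds.
\end{proposition}

For example, no rate matrix carries $(\frac12,\frac12)$ to $(0,1)$. For arbitrary distributions, accessibility still holds to any accuracy, since Theorem~\ref{thm:access} applies to the target $(1-\varepsilon)p+\varepsilon q$ for every $\varepsilon\in(0,1]$.

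\subsection{Convergence}
\label{sec:conv}

The other theorem proved in \cite{dmb}, Theorem~4.7, concerns the successive estimates $p_0^{(k)}$ of the data distribution $\mu$. Let $P_k$ and $R_k$ be the stochastic matrices of the forward and backward processes in epoch $k$. The assumption that both learning stages are optimal is expressed in \cite[Appendix~D]{dmb} by the identities
\begin{equation}
\label{eq:epoch}
\mu=\mu P_kR_k,\qquad p_0^{(k+1)}=p_0^{(k)}P_kR_k .
\end{equation}

\begin{theorem}[Convergence]
\label{thm:conv}
Under \eqref{eq:epoch}, the sequence $D_k=\KL(\mu\|p_0^{(k)})$ is nonincreasing in $[0,\infty]$. It therefore converges, and the limit is finite if any term is. If moreover $n\ge2$ and $P_k$ is the exponential of a bridge matrix whose last parameter $a_{n-1}$ equals $b_k$, then $D_{k+1}\le e^{-b_k}D_k$.
\end{theorem}

In the latter case, $D_k\to0$ whenever $D_0<\infty$ and $\sum_kb_k=\infty$. The proof in Appendix~\ref{app:conv} is one application of the log-sum inequality. It is the known contraction of relative entropy under a Doeblin condition (see, e.g., \cite{raginsky}), with the constant supplied by \eqref{eq:drain}.

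\section{Practical Issues and Comparison}
\label{sec:practical}

\subsection{Computing the Matrix}

The original proof provides an explicit ordering and explicit rates. Both follow from the recursion, as shown in Appendix~\ref{app:rates}.

\begin{proposition}[Ordering and Rates]
\label{prop:rates}
Let $p,q$ be positive distributions, and put $F_k=\sum_{i\le k}p_i$ and $G_k=\sum_{i\le k}q_i$.
\begin{enumerate}
\item If $p_i/q_i$ is nondecreasing in $i$, then Theorem~\ref{thm:access} holds without relabeling.
\item In any labeling for which $p=qe^{H(a_1,\dots,a_{n-1})}$, the rates are
\[
a_k=\ln\frac{F_{k+1}}{G_{k+1}}-\ln\frac{F_k}{G_k},\qquad 1\le k<n.
\]
\end{enumerate}
\end{proposition}

\paragraph{Example.}
Let $q=(4,1,1)/6$ and $p=(1,2,3)/6$. States $2$ and $3$ must both gain mass, so either may be placed last. The order $1,2,3$ gives $(a_1,a_2)=(\ln\frac{12}5,\ln\frac53)$, which is the solution of \cite{dmb}. The order $1,3,2$ gives a second solution, $(a_1,a_2)=(\ln\frac{16}5,\ln\frac54)$, in which the likelihood ratios are not sorted.

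\subsection{Comparison with Earlier Proofs}
\label{sec:compare}

\paragraph{The Original Proof.}
The table shows what replaces each step of \cite[Appendix~B]{dmb}. Both proofs also use invariance under relabeling.

\begin{center}
\small
\begin{tabular}{lll}
\toprule
Task & Li et al.~\cite{dmb} & This note\\
\midrule
Order the states & Sort the ratios $p_i/q_i$ & Pick any $i$ with $p_i>q_i$\\
Handle $e^H$ & Diagonalize $H$ (Lemma 4.3) & Factor out the scalar $e^{-a}$\\
Find the rates & Solve a system in the eigenbasis & Match two masses\\
Show $a_k\ge0$ & Induction with mediants (Lemma 4.4) & Immediate from $p_i>q_i$\\
\bottomrule
\end{tabular}
\end{center}

\paragraph{Unrestricted Constructions.}
Suppose $p_i>q_i$ for at least two states. Then neither construction from Section~\ref{sec:related} gives a bridge matrix.

For the replacer matrix, note that every bridge matrix has a zero row. If row $i$ of $\kappa(\one r-I)$ is zero and $\kappa>0$, then $r$ is the point mass at $i$, so no other state gains mass.

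In the matrix of \cite{reach}, every state that gains mass has a zero row. But if rows $i<j$ of $H$ are both zero, then $a_i=\dots=a_{n-1}=0$. Column $j$ then vanishes as well, so the mass of state $j$ does not change.

\section{Conclusion}

Accessibility of the Discrete Markov Bridge follows from the recursive shape of its rate matrix. One rate fixes the mass of one state and merely rescales the problem on the others. This gives a short proof, within the family that the model learns, for every pair of distributions that any rate matrix can connect.

\appendix

\section{Proof of Accessibility}
\label{app:access}

\subsection{Proof of the Theorem}

\begin{proof}[Proof of Theorem~\ref{thm:access}]
We use induction on $n$. If $p=q$, which is forced when $n=1$, take $Q=0$. Otherwise, as the masses are equal, some state has $p_i>q_i$; label it $n$. Then $|q'|>|p'|$. In particular $q'\ne0$, so $p'\neq0$ by \eqref{eq:support}, and we may set
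\[
a=\ln\frac{|q'|}{|p'|}>0.
\]
The vectors $e^ap'$ and $q'$ have equal mass and satisfy \eqref{eq:support}. By induction, after relabeling the first $n-1$ states, $e^ap'=q'e^{H'}$ for some $H'=H(a_1,\dots,a_{n-2})$. For $H=H(a_1,\dots,a_{n-2},a)$, identity \eqref{eq:drain} gives
\[
(qe^H)'=e^{-a}\,q'e^{H'}=p'.
\]
The last entries of $qe^H$ and $p$ agree as well, because $qe^H\one=q\one=p\one$.
\end{proof}

\subsection{Proof of Necessity}

\begin{proof}[Proof of Proposition~\ref{prop:support}]
Choose $c$ so large that $Q+cI$ has nonnegative entries. The exponential series gives $e^{Q+cI}\ge I$ entrywise, and hence $p=e^{-c}qe^{Q+cI}\ge e^{-c}q$.
\end{proof}

\section{Proof of Convergence}
\label{app:conv}

The log-sum inequality \cite[Theorem~2.7.1]{cover} states that, for finitely many $u_i,v_i\ge0$,
\[
\Bigl(\sum_iu_i\Bigr)\ln\frac{\sum_iu_i}{\sum_iv_i}\le\sum_iu_i\ln\frac{u_i}{v_i}.
\]
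Here $0\ln(0/v)=0$ for $v\ge0$, and $u\ln(u/0)=\infty$ for $u>0$.

\begin{proof}[Proof of Theorem~\ref{thm:conv}]
Fix $k$. Both bounds on $D_{k+1}$ are trivial if $D_k=\infty$, so assume $D_k<\infty$. Put $K=P_kR_k$, $\nu=p_0^{(k)}$ and $m_y=\min_xK_{xy}$. By \eqref{eq:epoch},
\[
\mu_y=m_y+\sum_x\mu_x(K_{xy}-m_y),\qquad
p_0^{(k+1)}(y)=m_y+\sum_x\nu_x(K_{xy}-m_y).
\]
Apply the log-sum inequality to these two sums, in which the common term $m_y$ contributes zero. Summing over $y$ gives
\[
D_{k+1}\le\sum_{x:\,\mu_x>0}\ \sum_y\mu_x(K_{xy}-m_y)\ln\frac{\mu_x}{\nu_x}=(1-|m|)D_k\le D_k .
\]

Now suppose that, after relabeling, $P_k=e^H$ with $a_{n-1}=b_k$. By \eqref{eq:drain}, the first $n-1$ entries of each row of $P_k$ sum to at most $e^{-b_k}$, so the last entry is at least $1-e^{-b_k}$. Thus $m_y\ge(1-e^{-b_k})(R_k)_{ny}$ for every $y$, and $1-|m|\le e^{-b_k}$.
\end{proof}

\section{Derivation of the Ordering and Rates}
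\label{app:rates}

\begin{proof}[Proof of Proposition~\ref{prop:rates}]
(1) If $p\ne q$, the largest ratio $p_n/q_n$ exceeds $1$, so the induction may place state $n$ last. Multiplying $p'$ by $e^a$ keeps the remaining ratios in order, so the same applies at every later step.

(2) Applying \eqref{eq:drain} $n-k$ times gives
\[
(p_1,\dots,p_k)=e^{-(a_k+\dots+a_{n-1})}\,(q_1,\dots,q_k)\,e^{H(a_1,\dots,a_{k-1})}.
\]
Taking masses yields $\ln(F_k/G_k)=-(a_k+\dots+a_{n-1})$ for $1\le k\le n$. Subtracting consecutive equations gives the formula.
\end{proof}

\section{Limitations}

The simplification claimed here concerns accessibility within the DMB family. If any rate matrix is acceptable, the replacer argument of \cite{cai} already takes only a few lines, and we do not claim to shorten it. As in \cite{dmb}, the ordering of the states depends on $p$ and $q$, so Theorem~\ref{thm:access} does not say that a permutation fixed in advance reaches every target. Theorem~\ref{thm:conv} assumes the exact identities \eqref{eq:epoch} and does not account for training or discretization error.

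\end{document}
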